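# Maximal correlation between interlaced parts of an ARCH sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thinning and blocking are the usual ways of making a dependent heavy-tailed sample look independent. We ask how wide the gaps must be before every statistic of one part of the sample is nearly uncorrelated with every statistic of another part.

Consider a stationary ARCH(1) sample of size $n$ with normal innovations, or more generally with innovations obeying a log-concavity and growth condition. We show that the logarithm of the maximal correlation between two parts is asymptotic to $-\lambda^2R/8$, provided the gaps between them are much longer than $R+\ln n$. Here $R$ is the electrical resistance between the two index sets and $\lambda$ is an explicit constant. Thus the odd and even terms of a sample thinned with step $r$ decorrelate if and only if $r\gg\sqrt n$. We also show that Kesten recursions with positive multipliers, and GARCH$(p,q)$ processes with positive coefficients and normal innovations, are not interlaced $\rho$-mixing.

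*AMS Subject Classification:* primary 60G10, secondary 62M10, 60G70.

*Key words and phrases:* maximal correlation, interlaced mixing, thinning, ARCH, heavy tails.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a strictly stationary sequence with $\mathbb P(|X|>x)\sim Cx^{-1/a}$ as $x\to\infty$. Novak [17] studies tail estimation under mixing conditions, one of which bounds the maximal correlation between past and future. One of his estimators uses only the thinned sample

$$X_r,\ X_{2r},\ \dots,\ X_{Nr},\qquad N=[n/r], \tag{1}$$

and has the limit law of the independent case. The ARCH process is one of his test models.

This raises the question of how close (1) is to an independent sample when closeness is itself measured by maximal correlation. For disjoint finite sets $S,T$ of integers put

$$\rho(S,T)=\sup\ \operatorname{corr}\big(f(X_i,\,i\in S),\ g(X_i,\,i\in T)\big),$$

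the supremum being over square-integrable statistics. Let $\rho_{n,r}$ be this quantity for the odd and the even terms of (1). Let $\rho_n^*(r)$ be its maximum over all $S,T\subset\{1,\dots,n\}$ at distance at least $r$. Then $\rho^*(r)=\sup_n\rho_n^*(r)$ is the *interlaced* $\rho$-mixing coefficient (see [6]). It matters in limit theory because strong mixing together with $\rho^*(r)<1$ yields a central limit theorem for triangular arrays with no mixing rate [18].

Limits are taken as $n\to\infty$ unless stated otherwise, and $u_n\ll v_n$ means $u_n/v_n\to0$.

ARCH and GARCH processes are known to be strongly mixing or absolutely regular at a geometric rate [1, 11], and this is what is normally used in tail estimation (see [15]). For the ARCH process, (1) is therefore close to an i.i.d. sample in total variation once $r\gg\ln n$. Such bounds do not control maximal correlation, which is sensitive to events of arbitrarily small probability.

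Bradley proved that $\rho^*(r)\to0$ for lower $\psi$-mixing Markov chains [4] and for Poisson INAR(1) processes [8]. He also constructed $\rho$-mixing Markov chains for which this fails [5, 7]. Peyre [19] bounds $\rho(S,T)$ in terms of uniform bounds on conditional correlations. We know of no earlier result on $\rho^*$ for ARCH models.

The answer depends on one geometric characteristic of the pair $S,T$. List the points of $S\cup T$ in increasing order. Call the interval between two neighbours a *gap* if one of them is in $S$ and the other in $T$. Denote the gaps, from left to right, by $I_j=[a_j,b_j]$, $1\le j\le m$, and put

$$d_j=b_j-a_j,\qquad d=\min_j d_j,\qquad R=\Big(\sum_{j=1}^m 1/d_j\Big)^{-1}. \tag{2}$$

If neighbouring integers are joined by unit resistors, $R$ is the resistance between $S$ and $T$.

Section 2 gives the asymptotics of $\ln\rho(S,T)$ for the ARCH(1) process. Section 3 gives lower bounds for stochastic difference equations and GARCH processes. Section 4 contains examples, and the proofs are in Section 5.

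## 2 The ARCH process

Let

$$X_i=Z_i\sqrt{b+cX_{i-1}^2}\qquad(b,c>0), \tag{3}$$

where the $Z_i$ are i.i.d., and put $\xi_i=\ln(cZ_i^2)$. We assume that $\mathbb E\xi<0$ and take the stationary solution. We also assume that $\xi$ has a density $\phi=e^{-V}$, where

$$V\in C^1(\mathbb R)\ \text{ is convex},\qquad -C\le V'\le C(1+|V|). \tag{4}$$

Normal, Student and generalised error innovations obey (4). In the normal case $V(x)=e^x/2c-x/2+\text{const}$.

The function $\Lambda(s)=\ln\mathbb Ee^{s\xi}$ is finite exactly on the open interval $(V'(-\infty),V'(+\infty))$, and $\Lambda'$ maps this interval onto $\mathbb R$. Hence there is a unique $\kappa>0$ with $\Lambda(\kappa)=0$. By the Kesten–Goldie theorem [13], $\mathbb P(|X|>x)\sim Cx^{-2\kappa}$ with $C>0$, so that $\kappa=1/(2a)$. Put

$$\lambda=\int_0^\kappa\sqrt{\Lambda''(s)}\,ds. \tag{5}$$

**Theorem 1** *Assume (3), (4) and $\mathbb E\xi<0$. Let $S=S(n)$ and $T=T(n)$ be disjoint non-empty subsets of $\{1,\dots,n\}$. If $d\gg R+\ln n$, then*

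$$\ln\rho(S,T)\sim-\lambda^2R/8. \tag{6}$$

*Moreover, if $1/n\le R_0\le R$ and $d\gg R_0+\ln n$, then*

$$\ln\rho(S,T)\le-(1+o(1))\,\lambda^2R_0/8. \tag{7}$$

**Corollary 2** *For the same process, if $\ln n\ll r\ll n$, then*

$$\ln\rho_{n,r}\sim\ln\rho_n^*(r)\sim-\frac{\lambda^2r^2}{8n}. \tag{8}$$

*Both $\rho_{n,r}$ and $\rho^*_n(r)$ equal $\exp(-\lambda^2r^2/8n)+o(1)$ uniformly in $1\le r\le n/2$. In particular, they tend to zero if and only if $r\gg\sqrt n$.*

Thus the two halves of (1) are asymptotically the most correlated pair of parts at distance $r$. In the range $\ln n\ll r\ll\sqrt n$ they are asymptotically independent in total variation, while their maximal correlation tends to one.

**Remark 1.** The step suggested in [17] is $r=\sqrt{np_n}$, where $p_n\to0$ is the probability of exceeding the threshold. If $np_n\gg\ln^2n$, then (8) gives $1-\rho_{n,r}\sim\lambda^2p_n/8$. Weak limits of thinned estimators are unaffected, since the correlation is carried by rare events. What fails is any small covariance bound valid for all statistics of the two halves.

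**Remark 2.** Theorem 1 also covers Bernstein's blocks. Take blocks of length $l$ separated by gaps of length $r$, where $r\gg\ln n$ and $l+r\ll n$. Then $R\sim r(l+r)/n$ for the odd and the even blocks. They decorrelate if and only if $r(l+r)\gg n$.

**Remark 3.** By Corollary 2, $\rho^*(r)=1$ for every $r$. On the other hand, (7) applied to two single points shows that the chain (3) is $\rho$-mixing. The phenomenon constructed in [5, 7] therefore occurs in a standard model.

**Remark 4.** The number $\lambda$ is the Fisher–Rao length of the exponential family joining the law of $\xi$ to its Cramér transform. A cost of the form "squared length over number of steps" is familiar from path sampling [12] and from current fluctuations in diffusive systems [3]. Slow modes created by long excursions also appear in the dynamics of pinned polymers [10]. These are analogies, and none of those results is used below. Our upper bound is an application of the Schur test.

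## 3 Stochastic difference equations and GARCH processes

The lower bound needs no smoothness. Let $\{Y_i\}$ be the stationary solution of

$$Y_i=A_iY_{i-1}+B_i, \tag{9}$$

where the pairs $(A_i,B_i)$ are i.i.d. and, for some $\kappa>0$,

$$A>0,\quad B\ge0\ \text{ a.s.},\qquad \mathbb P(A\neq1)>0,\qquad \mathbb EA^\kappa=1,\qquad 0<\mathbb EB^\kappa<\infty. \tag{10}$$

The process (3) corresponds to $Y=cX^2/b$ and $A=B=cZ^2$. Put $\Lambda(s)=\ln\mathbb EA^s$, define $\lambda$ by (5), and denote

$$D(s,t)=\frac{\Lambda(s)+\Lambda(t)}2-\Lambda\Big(\frac{s+t}2\Big).$$

**Theorem 3** *Assume (10). For the sequence $\{Y_i\}$, any disjoint finite non-empty $S,T$ and any $\kappa=s_0\ge s_1\ge\dots\ge s_m=0$,*

$$\ln\rho(S,T)\ge-\sum_{j=1}^m d_j\,D(s_{j-1},s_j). \tag{11}$$

*Consequently $\rho^*(r)=1$ for every $r$. If, in addition, $\mathbb E(1+A^\kappa)\ln^2A<\infty$ and $d\gg R$, then*

$$\ln\rho(S,T)\ge-(1+o(1))\,\lambda^2R/8. \tag{12}$$

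Now consider a stationary GARCH$(p,q)$ process, $p\ge1$, $q\ge0$:

$$X_i=\sigma_iZ_i,\qquad \sigma_i^2=\alpha_0+\sum_{k=1}^p\alpha_kX_{i-k}^2+\sum_{k=1}^q\beta_k\sigma_{i-k}^2 .$$

**Proposition 4** *Suppose that all coefficients are positive, $\mathbb P(|X|>x)\sim Cx^{-2\kappa}$ as $x\to\infty$ for some $C,\kappa>0$, and $\mathbb E(1+|Z|^{2\kappa})\ln^2|Z|<\infty$. Then $\rho^*(r)=1$ for every $r$.*

For normal innovations the tail condition holds by [1], and the moment condition is evident.

We prove no matching upper bound in the generality of this section. For the process (3) with $r=O(\ln n)$, we obtain $1-\rho_{n,r}=O(r^2/n)$ but not its exact order.

## 4 Examples

**Example 1.** Take $b=c=1$ and standard normal innovations, as in [17]. Then $\kappa=1$ and

$$\Lambda''(s)=\sum_{j\ge0}(j+s+1/2)^{-2},\qquad \lambda\approx1.374,\qquad \lambda^2/8\approx0.236 .$$

Since $\Lambda'(1)-\Lambda'(0)=2$, formula (14) below with equally spaced $s_j$ gives the non-asymptotic bound

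$$\rho_{n,r}\ge\exp\big(-r/(2N-2)\big).$$

For $n=1000$ and $r=10$ this exceeds $0.95$.

The condition $d\gg R$ cannot be dropped from (6). For a single gap we have $R=d$, and (11) gives $-\ln\rho\le\frac12\ln(\pi/2)\,R\approx0.226\,R$.

The next two models have the form (9) and may have equally heavy tails, but they do not obey (10). For them any $r\to\infty$ is enough.

**Example 2.** In the Smith–Weissman model (see [17]), $X_i$ is a fresh draw from the marginal law with probability $\theta>0$ and equals $X_{i-1}$ otherwise. The $r$-step transition law dominates $1-(1-\theta)^r$ times the marginal law. The chain is thus lower $\psi$-mixing, and $\rho^*(r)\to0$ by [4]. Its marginal law can be that of an ARCH process.

**Example 3.** Let $X_i=\beta X_{i-1}+Z_i$ with $0<\beta<1$ and Cauchy innovations. Then $\rho_{n,r}\le2\beta^{r/2}$.

Indeed, put $\psi=\beta^r$ and $W_i=X_{ir}-\psi X_{(i-1)r}$. These are i.i.d. Cauchy variables. By [9], the squared maximal correlation between $W_{i-1}$ and $W_i+\psi W_{i-1}$ is $\psi/(1+\psi)$. A standardised statistic $f$ of the even terms of (1) is a function of the independent variables $W_i+\psi W_{i-1}$, $i$ even. Its martingale differences $f_i$ with respect to $\{W_i\}$ therefore satisfy $\mathbb Ef_{i-1}^2\le\psi\,\mathbb E(f_{i-1}^2+f_i^2)$ for even $i$. Hence $\sum_{i\text{ odd}}\mathbb Ef_i^2\le\psi$. Likewise $\sum_{i\text{ even}}\mathbb Eg_i^2\le\psi$ for a standardised statistic $g$ of the odd terms. So $|\mathbb Efg|=|\sum_i\mathbb Ef_ig_i|\le2\sqrt\psi$.

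## 5 Proofs

The letters $C,c_1,c_2$ stand for positive constants that may change from line to line.

**Proof of Theorem 3.** We may assume that $S,T\subset\{1,\dots,n\}$. For $0<s<\kappa$ we have $\mathbb EA^s<1$, and hence $\mathbb EY^s<\infty$. Also $\mathbb EY^\kappa=\infty$, since otherwise

$$\mathbb EY^\kappa=\mathbb E(A_1Y_0+B_1)^\kappa>\mathbb E(A_1Y_0)^\kappa=\mathbb EY^\kappa .$$

Write $Y_i=\Pi_iY_0+Y_i^0$, where $\Pi_i=A_1\cdots A_i$ and the variables $\Pi_i,Y^0_i$ are independent of $Y_0$. If $w_1,\dots,w_n\ge0$ have sum $\kappa$, then

$$\lim_{\tau\uparrow1}\frac{\mathbb E\prod_iY_i^{\tau w_i}}{\mathbb EY^{\tau\kappa}}=\mathbb E\prod_i\Pi_i^{w_i}=\exp\sum_{i=1}^n\Lambda(w_i+\dots+w_n). \tag{13}$$

To see this, note that given $Y_0=y>0$ the product has mean $y^{\tau\kappa}\,\mathbb E\prod_i(\Pi_i+Y_i^0/y)^{\tau w_i}$. The last factor tends to $\mathbb E\prod_i\Pi_i^{w_i}$ as $\tau\uparrow1$ and $y\to\infty$, by dominated convergence. Bounded values of $Y_0$ contribute a bounded amount to the numerator, while the denominator tends to infinity.

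Let $i_j\in S$ and $i_j'\in T$ be the two ends of $I_j$, and put

$$f=\prod_{j=1}^mY_{i_j}^{(s_{j-1}-s_j)/2},\qquad g=\prod_{j=1}^mY_{i'_j}^{(s_{j-1}-s_j)/2}.$$

Apply (13) to $f^2$, $g^2$ and $fg$. If $a_j<i\le b_j$, the sums $w_i+\dots+w_n$ for $f^2$ and $g^2$ are $s_{j-1}$ and $s_j$, in some order. For all other $i$ the two sums coincide. The sum for $fg$ is always their average. The means of $f^\tau$ and $g^\tau$ stay bounded as $\tau\uparrow1$. Therefore

$$\operatorname{corr}(f^\tau,g^\tau)\to\exp\Big(-\sum_jd_jD(s_{j-1},s_j)\Big),$$

which proves (11).

Since $A>0$, the function $\Lambda$ is continuous on $[0,\kappa]$, and

$$D(s,t)=\frac12\int_t^s\min(u-t,\,s-u)\,\Lambda''(u)\,du\qquad(0\le t\le s\le\kappa). \tag{14}$$

Take $m$ gaps of length $r$ and equally spaced $s_j$. The sum in (11) equals $\frac r2\int_0^\kappa\min_j|u-s_j|\,\Lambda''(u)\,du$. The integrand is at most $\min(u,\kappa-u)\Lambda''(u)$, which is integrable by (14). So the sum tends to zero as $m\to\infty$, and $\rho^*(r)=1$.

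Under the additional moment condition, $\Lambda''$ is continuous and positive on $[0,\kappa]$. Choose the $s_j$ so that $\int_{s_j}^{s_{j-1}}\sqrt{\Lambda''}=\lambda R/d_j$. These numbers tend to zero uniformly in $j$. By (14), $D(s_{j-1},s_j)\sim(\lambda R/d_j)^2/8$ uniformly, and (12) follows. □

**Proof of Proposition 4.** Put $Y_i=X_i^2$ and $z_i=Z_i^2$. Iterating the recursion shows that $Y_i$ is an affine function of each $z_k$, with non-negative coefficients. Positivity of the parameters gives $\alpha_1z_i\le\sigma_{i+1}^2/\sigma_i^2\le C(1+z_i)$. Hence $H_j=\ln(Y_{2jr}/Y_{(2j-1)r})$ satisfies

$$|H_j|\le C\sum_{k=(2j-1)r}^{2jr}(1+|\ln z_k|). \tag{15}$$

For $e\in\{-1,1\}^m$ let $S_e$ contain $2jr$ if $e_j=1$ and $(2j-1)r$ otherwise, $1\le j\le m$. The sets $S_e$ and $S_{-e}$ are at distance $r$. Fix $0<s<\kappa$ and put $f_e=\prod_{i\in S_e}Y_i^{s/2m}$. Then $f_ef_{-e}$ does not depend on $e$, and

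$$f_e/f_{-e}=\exp\Big(\frac s{2m}\sum_je_jH_j\Big).$$

Let $\mathbb Q$ be the probability law of the pair ($e$, path) whose density with respect to counting measure times $\mathbb P$ is proportional to $f_e^2$. Given the path, $e_j$ has $\mathbb Q$-mean $\tanh(sH_j/2m)$.

As a function of $z_k$, the weight $f_e^2$ is non-decreasing, and $f_e^2/z_k^\kappa$ is non-increasing. So the conditional $\mathbb Q$-law of $z_k$ given all other variables has density at most $\max(1,z^\kappa)/\mathbb E\min(1,z^\kappa)$ with respect to its original law. By (15), $\mathbb E_{\mathbb Q}H_j^2\le Cr^2$ uniformly in $s,m,j$. Jensen's inequality now gives

$$\frac{\sum_e\mathbb Ef_ef_{-e}}{\sum_e\mathbb Ef_e^2}=\mathbb E_{\mathbb Q}\frac{f_{-e}}{f_e}\ge\exp\Big(-\frac{s^2}{4m^2}\sum_j\mathbb E_{\mathbb Q}H_j^2\Big)\ge \exp(-Cr^2/m).$$

Hence $\mathbb Ef_ef_{-e}\ge\exp(-Cr^2/m)\,(\mathbb Ef_e^2+\mathbb Ef_{-e}^2)/2$ for some $e$.

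Let $s\uparrow\kappa$. All the means stay bounded. All the second moments tend to infinity, because $Y_i\ge Y_0\prod_{k=1}^i(\alpha_1z_k)$. Thus $\rho^*(r)\ge\exp(-Cr^2/m)$ for every $m$. □

It remains to prove the upper bound for the process (3). Put $U_i=\ln(cX_i^2/b)$. Then

$$U_i=\xi_i+\ell(U_{i-1}),\qquad \ell(u)=\ln(1+e^u),\qquad 0<\ell(u)-u\le e^{-u}. \tag{16}$$

Let $\pi$ be the density of $U$, and let $p_j(x,y)$ be the $j$-step transition density.

At high levels $U$ is almost a random walk. It typically climbs with slope $\Lambda'(\kappa)$ and descends with slope $\Lambda'(0)$, so a high excursion must bend by a fixed total amount. Given either part of the sample, however, the unobserved pieces of the excursion are nearly straight. The proof measures the cost of reconciling these two facts.

**Lemma 5** *If $\Lambda(\kappa-s)<\infty$, then, as $y\to\infty$,*

$$\pi(y)\sim c_1e^{-\kappa y},\qquad \mathbb E\{e^{-s\xi_1}\mid U_1=y\}\to e^{\Lambda(\kappa-s)}. \tag{17}$$

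*There is $\gamma_0>0$ such that, for all $x,y$ and $j\ge1$,*

$$|p_j(x,y)/\pi(y)-1|\le C\exp(-\gamma_0j+\kappa x_++\kappa y_+). \tag{18}$$

**Proof of Lemma 5.** Put $\mu(dw)=e^{\kappa w}\,\mathbb P(\ell(U)\in dw)$. By the Kesten–Goldie theorem, $\mu$ has bounded mass on unit intervals, and $\mu(y+\cdot)$ converges vaguely to $c_1$ times Lebesgue measure. The function $\chi(x)=e^{(\kappa-s)x}\phi(x)$ is continuous, log-concave and integrable, so it decays exponentially. Therefore

$$e^{\kappa y}\pi(y)\,\mathbb E\{e^{-s\xi_1}\mid U_1=y\}=\int\chi(y-w)\,\mu(dw)\to c_1e^{\Lambda(\kappa-s)}.$$

This gives (17).

We have $\mathbb E\{e^{\kappa U_1/2}\mid U_0=x\}=e^{\Lambda(\kappa/2)}(1+e^x)^{\kappa/2}$ with $\Lambda(\kappa/2)<0$. Every half-line $(-\infty,u]$ is a small set, since $\phi$ is positive and continuous. By the geometric ergodic theorem ([16], Theorem 15.0.1), the total variation distance between the law of $U_{j-1}$ given $U_0=x$ and the stationary law is at most $Ce^{-\gamma_0j+\kappa x_+}$. So (18) follows from

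$$\sup_{w\ge0}\phi(y-w)\le Ce^{\kappa y_+}\pi(y).$$

To the right of a mode of $\phi$ this holds by (17), as $\pi$ is positive and continuous. To the left of it the supremum is $\phi(y)$, and $V'\ge-C$ gives $\pi(y)=\mathbb E\phi(y-\ell(U))\ge\phi(y)\,\mathbb Ee^{-C\ell(U)}$. □

Since $\phi$ is log-concave and $\ell$ is increasing, the joint density of $U_0,\dots,U_n$ is multivariate totally positive of order two. We use two consequences [14]. Increasing events are positively correlated. The conditional probability of an increasing event, given some of the coordinates, is non-decreasing in their values. We refer to both as *monotonicity*.

From now on $1/n\le R_0\le R$ and $d\gg R_0+\ln n$. Call a quantity *negligible* if its absolute value is at most $\exp(-\omega_n(R_0+\ln n))$ with $\omega_n\to\infty$, uniformly in the indices and the conditioning values. This property survives taking square roots and multiplying by $n^Ce^{CR_0}$.

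Fix $\delta\in(0,\kappa/4)$ so small that

$$v_-=\Lambda'(\delta)<0<v_+=\Lambda'(\kappa-\delta).$$

By strict convexity we can choose $\gamma\in(0,\gamma_0)$ smaller than both $\delta v_--\Lambda(\delta)$ and $-\delta v_+-\Lambda(\kappa-\delta)$. Put $\eta=\gamma/(9\kappa)$ and $h=\eta d$.

The *slope* of an interval $I=[s,s+l]$ is $(U_{s+l}-U_s)/l$. Call $I$ *high* if $U_i>h$ for all $i\in I$. Define

$$F(I)=\{I\text{ is high, with slope}>v_-\},\qquad G(I)=\{I\text{ is high, with slope}<v_+\}.$$

Given $U_s$, the event $F(I)$ is increasing in the later coordinates. Given $U_{s+l}$, the event $G(I)$ is increasing in the earlier ones.

**Lemma 6** *Let $I=[s,s+l]$ with $l\ge d$. For all large $n$,*

$$\mathbb P(F(I)\mid U_s)\le e^{-\gamma l},\qquad \mathbb P(G(I)\mid U_{s+l})\le e^{-\gamma l}. \tag{19}$$

*If $u\le3\eta l$, $s'\ge s+l$ and $s''\le s$, then*

$$\mathbb P(F(I)\mid U_s,\,U_{s'}=u)\quad\text{and}\quad\mathbb P(G(I)\mid U_{s''}=u,\,U_{s+l})\quad\text{are negligible}. \tag{20}$$

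**Proof of Lemma 6.** On $F(I)$ we have $\xi_{s+1}+\dots+\xi_{s+l}>l(v_--e^{-h})$ by (16). Chernoff's bound with parameter $\delta$ gives the first inequality in (19). On $G(I)$ the same sum is less than $lv_+$, so

$$\mathbb P(G(I)\mid U_{s+l})\le e^{\delta lv_+}\,\mathbb E\Big\{\prod_{i=s+1}^{s+l}e^{-\delta\xi_i}\,\mathbb I\{U_i>h\}\ \Big|\ U_{s+l}\Big\}.$$

Integrate out $U_s,U_{s+1},\dots$ in turn, using the Markov property in reverse time. By (17), each factor contributes at most $e^{\Lambda(\kappa-\delta)+o(1)}$. This proves (19).

Put $z=3\eta l$. The event $F(I)$ is empty unless $U_s=x>0$. For such $x$, monotonicity gives

$$\mathbb P(F(I)\mid U_s=x,\,U_{s'}=u)\le\frac{\mathbb P(F(I)\mid U_s=x)}{\mathbb P(U_{s'}\ge z\mid U_s=x)}\le\frac{e^{-\gamma l}}{\mathbb P(z\le U_{s'}\le z+1\mid U_s=0)}.$$

By (17) and (18), the last denominator is at least $c_2e^{-\kappa z}=c_2e^{-\gamma l/3}$. The proof for $G(I)$ is the same with time reversed, since (18) is symmetric in its two arguments. □

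Define exceptional events $\mathcal B_0,\dots,\mathcal B_m$. For $1\le j<m$, the event $\mathcal B_j$ is the union of the following:

(a) $F(I_j)$ occurs, and $U_i\le3h$ for some $i\in[b_j,b_{j+1}]$;

(b) $G(I_{j+1})$ occurs, and $U_i\le3h$ for some $i\in[a_j,a_{j+1}]$;

(c) neither $I_j$ nor $I_{j+1}$ is high, and $\max(U_{b_j},U_{a_{j+1}})>3h$.

At the two ends put

$$\mathcal B_0=G(I_1)\cup\{I_1\text{ is not high},\ U_{a_1}>3h\},\qquad \mathcal B_m=F(I_m)\cup\{I_m\text{ is not high},\ U_{b_m}>3h\}.$$

**Lemma 7** *The probabilities $\mathbb P(\mathcal B_j\mid U_{a_j},U_{b_{j+1}})$ for $1\le j<m$, $\mathbb P(\mathcal B_0\mid U_{b_1})$ and $\mathbb P(\mathcal B_m\mid U_{a_m})$ are negligible.*

**Proof of Lemma 7.** For (a), condition on the last $i\in[b_j,b_{j+1}]$ with $U_i\le3h$ and on the path from $i$ onwards, and apply (20). For (b), use the first such time in $[a_j,a_{j+1}]$ and the path up to it.

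For (c), let $s$ be the first time in $I_j$ with $U\le h$, and let $s'$ be the last such time in $I_{j+1}$. Condition on $s,s'$ and on the path outside $(s,s')$. For fixed $s<i<s'$ and $x,y\le h$, monotonicity gives

$$\mathbb P(U_i>3h\mid U_s=x,\,U_{s'}=y)\le\mathbb P(U_i>3h\mid U_s\ge h,\,U_{s'}\ge h)\le\frac{\mathbb P(U>3h)}{\mathbb P(U\ge h)^2}\le Ce^{-\kappa h}.$$

For $\mathcal B_0$ and $\mathcal B_m$, use (19) and the same estimate with one conditioning time. □

Let $\theta(v)$ be the inverse of $\Lambda'$, and let $\bar\theta(v)$ be the point of $[2\delta,\kappa-2\delta]$ nearest to $\theta(v)$. Put

$$\Psi(v)=\int_{2\delta}^{\bar\theta(v)}\sqrt{\Lambda''(s)}\,ds,\qquad \lambda_\delta=\Psi(+\infty).$$

Then $0\le\Psi'(v)\le\Lambda''(\theta(v))^{-1/2}$, and $\lambda_\delta\to\lambda$ as $\delta\to0$.

Choose integers $k$ with $R_0+\ln n\ll k\ll d$. In the gap $I_j$ mark $k_j=[(d_j-1)/k]$ consecutive *windows* of length $k$. Define $\Psi_j$ as follows:

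- $\Psi_j=0$ if the slope of $I_j$ is at most $v_-$;
- $\Psi_j=\lambda_\delta$ if that slope is at least $v_+$;
- otherwise, $\Psi_j$ is the average of $\Psi(\text{slope})$ over the $k_j$ windows.

For $1\le j<m$ put

$$J_j=\{[a_j,b_{j+1}]\text{ is high}\},\qquad \Delta_j=(\Psi_j-\Psi_{j+1})\,\mathbb I\{J_j\}.$$

**Lemma 8** *Let $\varepsilon>0$ and $0\le t\le\lambda R_0$. For all large $n$ and some negligible $\nu_n$,*

$$\mathbb E\{e^{t\Delta_j}\mid U_{a_j},U_{b_{j+1}}\}\le\exp\Big((1+\varepsilon)^3\,\frac{t^2}2\Big(\frac1{d_j}+\frac1{d_{j+1}}\Big)+\nu_n\Big). \tag{21}$$

**Proof of Lemma 8.** Relabel $[a_j,b_{j+1}]$ as $[0,M]$. Condition on $U_0=x$ and $U_M=y$, and put $v=(y-x)/M$. We have $\Delta_j\le\lambda$ and

$$\{\Delta_j>0\}\subset J_j\cap F(I_j)\cap G(I_{j+1}).$$

*Step 1: cases in which $\{\Delta_j>0\}$ has negligible probability.* In these cases (21) is immediate.

If $\min(x,y)\le3h$, the event lies in $\mathcal B_j$. So assume $x,y>3h$.

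Suppose that $v>K$, where $K$ is a large constant. Condition for the moment on $U_M=y$ alone. If $U_0<x$, then (16), applied after the last time at which $U<x$, gives

$$y-x\le\sum_{i=1}^M\big((\xi_i)_++1\big)\,\mathbb I\{U_i\ge0\}.$$

By (17) with a small negative $s$, and by continuity, $\sup_{u\ge0}\mathbb E\{(\xi_1)_+\mid U_1=u\}<\infty$. Hence the sum has conditional mean at most $CM$, and $\mathbb P(U_0\ge x\mid U_M=y)\ge1/2$ if $K\ge2C$. By monotonicity and (19),

$$\mathbb P(G(I_{j+1})\mid U_0=x,\,U_M=y)\le2e^{-\gamma d}.$$

If $v<-K$, then $U_M\ge U_0+\sum_i\xi_i$ gives $\mathbb P(U_M\ge y\mid U_0=x)\ge1/2$ for large $K$. The same bound then holds for $F(I_j)$.

Finally, if $x\le3\eta M$ and $v<v_+$, then $J_j=G([0,M])$. If $y\le3\eta M$ and $v>v_-$, then $J_j=F([0,M])$. In both cases (20) applies.

In all remaining cases $|v|\le K$, $x,y>3h$, and either $\min(x,y)>3\eta M$, or $v\ge v_+$, or $v\le v_-$. Each alternative implies

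$$x+vi\ge2h+c_2\min(i,M-i)\qquad(0\le i\le M). \tag{22}$$

*Step 2: comparison with a random walk bridge.* Since $\Delta_j=0$ off $J_j$, it suffices to prove (21) conditionally on $J_j$. The conditional density of $(U_1,\dots,U_{M-1})$ is proportional to

$$q=\mathbb I\{J_j\}\prod_{i=1}^M\phi(u_i-\ell(u_{i-1})),\qquad u_0=x,\quad u_M=y.$$

Let $\mathbb P_0$ be the law with density proportional to $q_0=\prod_i\phi(u_i-u_{i-1})$.

Put $\phi_\theta(u)=e^{\theta u-\Lambda(\theta)}\phi(u)$. For $\theta$ in a compact set these densities are unimodal and uniformly bounded, so their characteristic functions are uniformly $O(1/|u|)$. The Fourier proof of the local limit theorem therefore shows that the standardised convolution powers converge to the normal density with two derivatives, uniformly in $\theta$. Tilting does not change the second derivative of a log-density. So, as $l\to\infty$, uniformly in $|w|\le K+1$,

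$$\phi_{\theta(w)}^{*l}(lw)\ge c_1l^{-1/2},\qquad -(\ln\phi^{*l})''(lw)\sim\frac1{l\,\Lambda''(\theta(w))}. \tag{23}$$

Under $\mathbb P_0$ the increments are i.i.d. variables with density $\phi_{\theta(v)}$, conditioned on their sum being $Mv$. By (23), this conditioning multiplies the probability of any event involving at most $M-1$ increments by at most $C\sqrt M$. Chernoff's bound and (22) then show that $\mathbb P_0(J_j^c)$ is negligible. Similarly, for each fixed $\varepsilon'>0$, the slopes of both gaps and of all their windows lie within $\varepsilon'$ of $v$, except with negligible probability.

Put $\tilde V=V-\min V+1$ and $\mathcal E=\sum_i\tilde V(u_i-u_{i-1})$. By (4), $\ln\tilde V$ is Lipschitz. By (16), on $J_j$ we therefore have $|\ln(q/q_0)|\le\zeta\mathcal E$ with $\zeta=Ce^{-h}$.

The function $\sqrt\phi$ is bounded and integrable, and $\int q_0\ge e^{-CM}$ by (23). Hence $\mathbb E_0e^{\mathcal E/2}\le e^{CM}$. Jensen's inequality gives

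$$\mathbb E_0\,|q/q_0-1|\,\mathbb I\{J_j\}\le\mathbb E_0e^{\zeta\mathcal E}-1\le e^{2CM\zeta}-1,$$

which is negligible. So the conditional law given $J_j$ is at a negligible total variation distance from $\mathbb P_0$.

*Step 3: concentration under $\mathbb P_0$.* Let $W_1,\dots,W_Q$, where $Q=k_j+k_{j+1}$, be the increments over the windows. Put

$$\Phi(W)=\frac1{k_j}\sum_{i\le k_j}\Psi(W_i/k)-\frac1{k_{j+1}}\sum_{i>k_j}\Psi(W_i/k).$$

Take $2\varepsilon'$ smaller than $\Lambda'(2\delta)-v_-$ and $v_+-\Lambda'(\kappa-2\delta)$. Then $\Psi_j-\Psi_{j+1}=\Phi(W)$ whenever the slopes of the gaps and windows are within $\varepsilon'$ of $v$. Up to a negligible error, it thus remains to bound the mean of $e^{t\Phi}$ under $\mathbb P_0$ conditioned on the cube $\{\max_i|W_i/k-v|\le\varepsilon'\}$.

On this cube $W$ has density proportional to

$$\phi^{*(M-Qk)}\Big(Mv-\sum_iW_i\Big)\prod_i\phi^{*k}(W_i).$$

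This law is exchangeable, so $\Phi$ has mean exactly zero. The first factor is log-concave. Put $\sigma^2=\Lambda''(\theta(v))$ and $\Sigma=(1+\varepsilon)k\sigma^2$. If $\varepsilon'$ is small, (23) shows that the density is a log-concave function times $\exp(-|W|^2/2\Sigma)$. Also, on the cube,

$$|\nabla\Phi|^2\le\frac{1+\varepsilon}{k^2\sigma^2}\Big(\frac1{k_j}+\frac1{k_{j+1}}\Big).$$

A density of this form obeys the Gaussian logarithmic Sobolev inequality [2]. By Herbst's argument, $\mathbb Ee^{t\Phi}\le\exp(t^2\Sigma\sup|\nabla\Phi|^2/2)$ for centred Lipschitz $\Phi$. Since $kk_j\sim d_j$ uniformly in $j$, we get (21). □

**Proof of Theorem 1.** In view of (12) and $R\ge1/n$, it suffices to prove (7).

Given the whole sequence $\{U_i\}$, the signs of the $X_i$ are independent, and the law of the $i$-th sign depends only on $U_{i-1}$ and $U_i$. So $\rho(S,T)$ is at most the maximal correlation of $\{U_i\}$ for the sets $S\cup(S-1)$ and $T\cup(T-1)$. This enlargement shortens each gap by one and does not affect the asymptotics. We may therefore work with $\{U_i\}$.

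Number the *blocks* $[1,a_1],[b_1,a_2],\dots,[b_m,n]$ from $0$ to $m$. One of the sets $S,T$ lies in the even blocks and the other in the odd blocks. Let $f$ and $g$ be functions of the even and the odd blocks respectively, with mean zero and variance one. Put

$$\Omega_0=\{U_{a_j}\le3h\text{ and }U_{b_j}\le3h\text{ for all }j\}.$$

*The contribution of $\Omega_0$.* Write $\Omega_0=\Omega'\cap\Omega''$, where $\Omega'$ concerns the even blocks and $\Omega''$ the odd ones. The joint law of the blocks has density $\prod_jp_{d_j}(U_{a_j},U_{b_j})/\pi(U_{b_j})$ with respect to the product of their individual laws. Since $6\kappa h\le2\gamma_0d/3$, (18) shows that this density differs negligibly from one on $\Omega_0$. The same holds for the even blocks on $\Omega'$ and for the odd blocks on $\Omega''$.

Hence $\mathbb Efg\,\mathbb I\{\Omega_0\}$ differs negligibly from $\mathbb Ef\,\mathbb I\{\Omega'\}\cdot\mathbb Eg\,\mathbb I\{\Omega''\}$. As $f$ and $g$ are centred, this product is at most $\mathbb P(\Omega_0^c)\le Cne^{-3\kappa h}$ in absolute value. So the contribution of $\Omega_0$ is negligible.

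*A pathwise inequality.* We claim that for $t\ge0$,

$$\mathbb I\{\Omega_0^c\}\le\sum_{j=0}^m\mathbb I\{\mathcal B_j\}+\exp\Big(\frac t2\Big(\sum_{j=1}^{m-1}\Delta_j-\lambda_\delta\Big)\Big). \tag{24}$$

Suppose that no $\mathcal B_j$ occurs, and regard $J_0$ and $J_m$ as empty. If $I_j$ is high and $J_{j-1}$ fails, then $G(I_j)$ fails, by (b) or by the definition of $\mathcal B_0$. Hence $\Psi_j=\lambda_\delta$. Likewise, if $I_j$ is high and $J_j$ fails, then $\Psi_j=0$.

Consequently, each maximal run $J_i,\dots,J_j$ of occurring events contributes $\Psi_i-\Psi_{j+1}=\lambda_\delta$ to the sum of the $\Delta$'s. If there is at least one run, (24) holds. If there is none, a high gap would have both $\Psi_j=\lambda_\delta$ and $\Psi_j=0$, so no gap is high. Then (c) and the definitions of $\mathcal B_0$ and $\mathcal B_m$ show that $\Omega_0$ occurs. This proves (24).

*The Schur test.* Given the even blocks, the pieces of the path between them are independent bridges. For odd $j$, Lemma 7 shows that

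$$\mathbb E|fg|\,\mathbb I\{\mathcal B_j\}\le\big(\mathbb Ef^2\,\mathbb I\{\mathcal B_j\}\big)^{1/2}$$

is negligible. For even $j$ we exchange $f$ and $g$.

By the Cauchy–Schwarz inequality and Lemma 8, the last term of (24) contributes at most

$$e^{-t\lambda_\delta/2}\Big(\mathbb Ef^2\prod_{j\text{ odd}}e^{t\Delta_j}\Big)^{1/2}\Big(\mathbb Eg^2\prod_{j\text{ even}}e^{t\Delta_j}\Big)^{1/2}\le\exp\Big(-\frac{t\lambda_\delta}2+(1+\varepsilon)^3\frac{t^2}{2R_0}+n\nu_n\Big).$$

Here we used $\sum_j(1/d_j+1/d_{j+1})\le2/R\le2/R_0$. Taking $t=\lambda_\delta R_0/(2(1+\varepsilon)^3)$, we obtain

$$\rho(S,T)\le\exp\Big(-\frac{\lambda_\delta^2R_0}{8(1+\varepsilon)^3}\Big)+\text{a negligible term}.$$

Since $R_0\ge1/n$, a negligible term is $o(R_0e^{-\lambda^2R_0/8})$. Take logarithms, and then let $\varepsilon$ and $\delta$ tend to zero. This gives (7). □

**Proof of Corollary 2.** For the two halves of (1) we have $d=r$ and $R=r/(N-1)$. So (12) gives

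$$\ln\rho_n^*(r)\ge\ln\rho_{n,r}\ge-(1+o(1))\,\lambda^2r^2/8n\qquad(r\ll n).$$

Any two subsets of $\{1,\dots,n\}$ at distance at least $r$ have $m\le n/r$, and hence $R\ge r^2/n$. Applying (7) with $R_0=r^2/n$ to a maximising pair proves (8).

For the uniform statement it suffices to treat sequences along which $r^2/n$ has a limit in $[0,\infty]$. If the limit is zero, use the lower bound above. If it is positive and finite, use (8). If it is infinite, apply (7) with an arbitrarily large constant $R_0$. □
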